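# The Earth-Mover's Distance Kernel Is Not Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the earth-mover's distance (EMD) kernel can approximate every continuous function of a bag, where bags are distributions over instances. Doran, Latham, and Ray left this question open. We show that the answer is no in general. When instances lie on a circle with the arc-length distance, the kernel fails to be universal for a dense set of bandwidths. For circular histograms, we diagonalize the kernel exactly and obtain a necessary and sufficient condition for universality. With four or more bins, the failing bandwidths form a countably infinite set, and with five bins this set is dense. Failures also occur on city-block grids and for the Gaussian kernel of the Euclidean 2-Wasserstein distance. At each failing bandwidth, there is a noiseless bag-labeling problem on which no kernel expansion improves on the zero function under any convex margin loss.

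## 1 Introduction

Many learning problems attach a label to a collection of observations. In image retrieval, for example, an image may be summarized by the distribution of its hues or edge orientations. Multiple-instance learning calls such a collection a "bag." If bags are treated as distributions, then a distance between distributions gives a kernel between bags. The earth-mover's distance (EMD) [Rubner *et al.*, 2000] has long been used in this way [Zhang *et al.*, 2007].

Doran *et al.* [2016] explain the success of such kernels through *universality*, the ability to approximate every continuous function. The kernel built from the maximum mean discrepancy (MMD) is universal over every compact metric instance space and at every bandwidth [Christmann and Steinwart, 2010]. It therefore represents generalized multiple-instance (GMI) concepts. In their experiments, the EMD kernel ranks slightly above the MMD kernel. Since the two distances also induce the same topology, they ask whether the EMD kernel is universal as well.

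The usual tools do not apply, because the EMD kernel need not be positive definite. Indefiniteness does not settle the question either: a negative eigenvalue is no obstacle to approximation. Can the kernel be entirely blind to some variation among bags, whichever bags we use as centers?

In this work, we show that it can. First, we compute all eigenfunctions and eigenvalues of the kernel on circular histograms, using a Bethe ansatz from the theory of interacting particles. Next, we show that eigenvalues pass through zero as the bandwidth varies. On the continuous circle, and already with five bins, this happens inside every interval of bandwidths. Finally, we transfer the failures to other instance spaces and describe their effect on learning.

## 2 The EMD Kernel and Universality

Let $(\mathcal X,d)$ be a compact metric space of instances. The space of bags is the set $\mathscr P(\mathcal X)$ of Borel probability measures on $\mathcal X$. The EMD $W(P,Q)$ is the least expected value of $d$ over all couplings of $P$ and $Q$, and it makes $\mathscr P(\mathcal X)$ a compact metric space. The EMD kernel with bandwidth parameter $\gamma>0$ is
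$$K_\gamma(P,Q)=e^{-\gamma W(P,Q)}.$$

**Definition 1.** An *expansion* is a finite sum $\sum_i\alpha_iK_\gamma(\cdot,Q_i)$ with $\alpha_i\in\mathbb R$ and $Q_i\in\mathscr P(\mathcal X)$. The kernel is *universal* if expansions are uniformly dense in $C(\mathscr P(\mathcal X))$. We write $\Gamma(\mathcal X)$ for the set of $\gamma$ at which it is not universal.

For positive-definite kernels, this is the usual notion [Micchelli *et al.*, 2006]. Every bag may serve as a center, so a singular kernel matrix is not a counterexample. By the Hahn–Banach and Riesz theorems, $\gamma\in\Gamma(\mathcal X)$ if and only if some nonzero finite signed measure $\Lambda$ satisfies
$$\int K_\gamma(P,Q)\,d\Lambda(P)=0\qquad\text{for every }Q\in\mathscr P(\mathcal X).$$
We call such a measure *blind*. A complex measure suffices, since we can take its real or imaginary part.

Let $C_n$ be the cycle with $n$ vertices and unit edges, and let $\mathbb T=\mathbb R/\mathbb Z$ be the circle. Both carry the shortest-path distance.

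**Theorem 1.**

1. *The set $\Gamma(\mathbb T)$ is dense in $(0,\infty)$.*
2. *For every $n\ge4$, the set $\Gamma(C_n)$ is countable and unbounded.*
3. *The set $\Gamma(C_5)$ is dense in $(0,\infty)$.*

Proposition 2 below describes $\Gamma(C_n)$ exactly. Throughout, $\Sigma x$ is the sum of the coordinates of $x$, and $e_k(x)$ is their $k$th elementary symmetric polynomial. Inequalities between vectors are coordinatewise.

## 3 Representing Bag Concepts with the EMD Kernel

We first diagonalize the kernel on cycles. Then we locate its zero eigenvalues and pass to the circle.

### 3.1 Diagonalizing the Kernel on Cycles

Fix $n\ge3$ and $\gamma>0$. We describe bags by scaled cumulative histograms. Let
$$\Omega=\{F\in\mathbb R^n:F_1\le\dots\le F_n\le F_1+\gamma\},$$
and extend each $F$ to integer indices by $F_{l+n}=F_l+\gamma$. The bag $P_F$ puts mass $(F_l-F_{l-1})/\gamma$ on vertex $l$. It determines $F$ up to a translation $F\mapsto F+c\mathbf 1$. A flow between two bags is determined up to a circulation around the cycle, which gives the standard formula [Rabin *et al.*, 2011]
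$$K_\gamma(P_F,P_G)=\max_{c\in\mathbb R}e^{-\|F+c\mathbf 1-G\|_1}.$$
We also use a softened kernel,
$$L_\gamma(P_F,P_G)=\int_{\mathbb R}e^{-\|F+c\mathbf 1-G\|_1}\,dc.$$

For nonempty $J\subseteq[n]$, let $\Omega_J$ be the face of $\Omega$ on which $F_l=F_{l-1}$ for all $l\in[n]\setminus J$. Let $dF_J$ be Lebesgue measure on this face in the coordinates $(F_l)_{l\in J}$, and set
$$\tilde\mu=\sum_{J\neq\varnothing}2^{|J|}\,dF_J.$$
This measure factors as $\mu\otimes dc$, where $\mu$ is a finite measure on bags. For each $J$, the measure $\mu$ spreads mass $2^{|J|}\gamma^{|J|-1}/(|J|-1)!$ uniformly over the bags with support $J$.

**Definition 2.** Let $\Theta(t)=\gamma t+2n\arctan t$. A *Bethe vector* is a vector $a\in\mathbb R^n$ with distinct coordinates such that $e^{i\Theta(a_j)}$ does not depend on $j$. It is *balanced* if $\Sigma a=0$. With $u(t)=(1+it)/(1-it)$, put
$$\psi_a(F)=\det\big[u(a_j)^{l}\,e^{ia_jF_l}\big]_{j,l=1}^n .$$

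The exponentials in this determinant have distinct frequency vectors, so $\psi_a$ is not identically zero on $\Omega$. Also, $\psi_a(F+c\mathbf 1)=e^{ic\Sigma a}\psi_a(F)$. For balanced $a$, it is thus a function of the bag $P_F$.

Up to the order of their coordinates, Bethe vectors lie on the *branches*
$$a_j=\Theta^{-1}(\omega+2\pi m_j),\qquad\omega\in\mathbb R,$$
indexed by integers $0=m_1<\dots<m_n$. Since $\gamma\le\Theta'\le\gamma+2n$, we can parametrize each branch by $p=\Sigma a\in\mathbb R$, and $d\omega/dp$ is bounded. Each branch contains exactly one balanced vector. If $\bar m$ is the mean of the $m_j$, then
$$\big|\gamma a_j-2\pi(m_j-\bar m)-\gamma p/n\big|\le2\pi n.\tag{1}$$

For $a\in\mathbb R^n$ define $\lambda(a)$, and when $\Sigma a=0$ define $h(a)$, by
$$\lambda(a)=\prod_{j=1}^n\frac4{1+a_j^2},\qquad h(a)=\frac1{2\pi}\int_{\mathbb R}\frac{1-\prod_j(\cos\phi-a_j\sin\phi)}{\phi^2}\,d\phi.\tag{2}$$

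The measure $\tilde\mu$ arises from a fundamental theorem of calculus on $\Omega$. Write $\partial_J=\prod_{l\in J}\partial/\partial F_l$.

**Lemma 1.** *Suppose that $\varphi$ is smooth on $\mathbb R^n$, and that for some $\beta>0$ both $\varphi$ and each of its derivatives are $O(e^{\beta\Sigma F})$. Then for $G\in\Omega$,*
$$\varphi(G)=\sum_{J\ne\varnothing}\int_{\Omega_J\cap\{F\le G\}}\partial_J\varphi\,dF_J.$$

*Proof.* Let $\delta=\gamma2^{-r}$ and $\Omega^\delta=\Omega\cap\delta\mathbb Z^n$, and suppose that $G\in\Omega^\delta$. Put $J(F)=\{l\in[n]:F_l>F_{l-1}\}$. We claim that
$$\varphi(G)=\sum_{F\in\Omega^\delta,\,F\le G}\ \sum_{I\subseteq J(F)}(-1)^{|I|}\varphi(F-\delta\mathbf 1_I).$$
The sum converges absolutely. Substitute $E=F-\delta\mathbf 1_I$. The conditions on $(F,I)$ become
$$E\in\Omega^\delta,\qquad E\le G,\qquad I\subseteq A(E):=\{l\in[n]:E_l<E_{l+1},\ E_l<G_l\}.$$
If $E_l<G_l$ for some $l$, then the last index $l'\ge l$ with $E_{l'}=E_l$ belongs to $A(E)$, modulo $n$. Hence the signs cancel unless $E=G$, which proves the claim.

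With $J=J(F)$, the inner sum equals $\delta^{|J|}\big(\partial_J\varphi(F)+O(\delta e^{\beta\Sigma F})\big)$. Group the terms by $J$ and let $r\to\infty$. These Riemann sums give the formula for a dense set of $G$. On $\Omega_J$, the condition $F\le G$ is equivalent to $F_l\le G_l$ for $l\in J$, so both sides are continuous in $G$. □

**Proposition 1.** *For every balanced Bethe vector $a$ and every bag $Q$,*
$$\int L_\gamma(P,Q)\psi_a(P)\,d\mu(P)=\lambda(a)\psi_a(Q),$$
$$\int K_\gamma(P,Q)\psi_a(P)\,d\mu(P)=\lambda(a)h(a)\psi_a(Q).$$

*Proof.* Let $D_I=\prod_{l\in I}(1+\partial_l)$, with indices taken cyclically. Each factor acts on one column of the determinant. In particular, $D_{[n]}\psi_a=\prod_j(1+ia_j)\psi_a$.

Suppose that $F_l=F_{l-1}$. Apply $1+\partial_{l-1}$ to column $l-1$ and $1-\partial_l$ to column $l$. For $l\ge2$, the resulting columns are equal, because $(1-it)u(t)=1+it$. For $l=1$, they are proportional, because $u(a_j)^ne^{i\gamma a_j}=e^{i\Theta(a_j)}$ does not depend on $j$. Since $1+\partial_l=2-(1-\partial_l)$, we obtain
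$$D_I\psi_a(F)=2D_{I\setminus\{l\}}\psi_a(F)\qquad\text{whenever }l-1,\,l\in I.$$
Starting from $I=[n]$, delete each cyclic run of $[n]\setminus J$ from its last index to its first. This shows that
$$D_J\psi_a=2^{|J|-n}\prod_j(1+ia_j)\,\psi_a\quad\text{on }\Omega_J.$$
Lemma 1 with $\varphi=e^{\Sigma F}\psi_a$ now gives
$$\int_{F\le G}e^{\Sigma F-\Sigma G}\psi_a(F)\,d\tilde\mu(F)=\prod_j\frac2{1+ia_j}\,\psi_a(G).\tag{3}$$

The reflection $F\mapsto(-F_n,\dots,-F_1)$ preserves $\tilde\mu$ and reverses the order on $\Omega$. It also turns $\psi_{-a}$ into a nonzero multiple of $\psi_a$. Applying (3) to $-a$ therefore gives
$$\int_{F\ge G}e^{\Sigma G-\Sigma F}\psi_a(F)\,d\tilde\mu(F)=\prod_j\frac2{1-ia_j}\,\psi_a(G).\tag{4}$$

The coordinatewise minimum of $F,G\in\Omega$ lies in $\Omega$. Applying Lemma 1 at that point to $\varphi(E)=e^{2\Sigma E}$ yields
$$e^{-\|F-G\|_1}=\int_{E\le F,\ E\le G}e^{\Sigma E-\Sigma F}\,e^{\Sigma E-\Sigma G}\,d\tilde\mu(E).$$
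By Fubini's theorem, (4), and (3),
$$\int e^{-\|F-G\|_1}\psi_a(F)\,d\tilde\mu(F)=\lambda(a)\psi_a(G).\tag{5}$$
This is the first identity.

For the second, let $q$ be the multilinear polynomial that equals $\frac12|\Sigma\sigma|$ for $\sigma\in\{\pm1\}^n$. It is symmetric and even. Since $\int_{\mathbb R}(1-\cos s\phi)\phi^{-2}d\phi=\pi|s|$,
$$q(\sigma)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{1-\prod_j(\cos\phi+i\sigma_j\sin\phi)}{\phi^2}\,d\phi.$$
By symmetry, $q(\partial)\psi_a=q(ia)\psi_a=h(a)\psi_a$.

Apply $q(\partial)$ to (5) in the variable $G$, in the sense of distributions on the interior of $\Omega$. No coordinate is differentiated twice, so the integrand is multiplied by $\frac12|\sum_l\operatorname{sign}(F_l-G_l)|$. Integrating first over translations gives
$$\frac12\int_{\mathbb R}\Big|\frac{d}{dc}e^{-\|F+c\mathbf 1-G\|_1}\Big|\,dc=K_\gamma(P_F,P_G),$$
because the function of $c$ is unimodal and vanishes at infinity. The second identity follows, and it holds on all of $\Omega$ by continuity. □

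Do these eigenfunctions account for the whole kernel? The next result shows that they do.

**Proposition 2.** *The functions $\psi_a$, for balanced Bethe vectors $a$, span a dense subspace of $C(\mathscr P(C_n);\mathbb C)$. Hence $\gamma\in\Gamma(C_n)$ if and only if $h(a)=0$ for some balanced Bethe vector $a$.*

*Proof.* For $l\in\mathbb Z$ and $x,\omega\in\mathbb R$, define
$$R(l,x)=\frac1\pi\int_{\mathbb R}\frac{u(t)^le^{itx}}{1+t^2}\,dt,\qquad R_\omega(l,x)=\sum_{t:\,\Theta(t)\in\omega+2\pi\mathbb Z}\frac{2u(t)^le^{itx}}{(1+t^2)\Theta'(t)}.$$
We have $R(0,x)=e^{-|x|}$. Closing the contour shows that $R(l,x)=0$ if $l\ge1$ and $x\ge0$, and also if $l\le-1$ and $x\le0$. For $w\in\mathbb Z$, a change of variables gives
$$\frac1{2\pi}\int_0^{2\pi}e^{iw\omega}R_\omega(l,x)\,d\omega=R(l+nw,x+\gamma w).$$
Only finitely many of these coefficients are nonzero. Thus, for $F,G\in\Omega$,
$$\frac1{2\pi}\int_0^{2\pi}\det\big[R_\omega(k-l,F_k-G_l)\big]_{k,l=1}^n\,d\omega=\sum_\tau\pm\prod_{l=1}^nR\big(\tau(l)-l,\,F_{\tau(l)}-G_l\big).\tag{6}$$
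The sum runs over bijections $\tau$ of $\mathbb Z$ with $\tau(l+n)=\tau(l)+n$ and $\sum_{l=1}^n(\tau(l)-l)=0$.

Only the identity contributes. Indeed, the net number of integers that $\tau$ carries upward across a gap $(r,r+1)$ does not depend on $r$. Summing over $n$ consecutive gaps shows that it is zero. If $\tau$ is not the identity, some gap is therefore crossed in both directions, say $l\le r<\tau(l)$ and $\tau(k)\le r<k$. A nonzero term would require
$$F_{\tau(l)}<G_l\le G_k<F_{\tau(k)}\le F_{\tau(l)},$$
which is impossible. So (6) equals $e^{-\|F-G\|_1}$.

Now expand the left side of (6) by the Cauchy–Binet formula, and parametrize each branch $m$ by $p$. We get
$$e^{-\|F+c\mathbf 1-G\|_1}=\int_{\mathbb R}e^{icp}\sum_m\rho_m(p)\,\psi_{a^m(p)}(F)\,\overline{\psi_{a^m(p)}(G)}\,dp,$$
where
$$\rho_m=\frac1{2\pi}\,\frac{d\omega}{dp}\prod_j\frac2{(1+a_j^2)\Theta'(a_j)}.$$
The expression converges absolutely, since $|\psi_a|\le n!$ and the series defining $R_\omega$ converges absolutely and uniformly. By (1), the sum over $m$ converges locally uniformly in $p$, so it is continuous. Fourier inversion at $p=0$ gives the uniformly convergent expansion
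$$L_\gamma(P,Q)=2\pi\sum_m\rho_m(0)\,\psi_{a^m(0)}(P)\,\overline{\psi_{a^m(0)}(Q)}.$$

Suppose that a complex measure $\nu$ annihilates every balanced $\psi_a$. Then $\iint L_\gamma\,d\nu\,d\bar\nu=0$. Identify bags with the points of $\Omega$ having $F_n=0$. The double integral is a positive multiple of
$$\int_{\Sigma\xi=0}|\hat\nu(\xi)|^2\prod_l(1+\xi_l^2)^{-1}\,d\xi.$$
Hence $\nu=0$, which proves density.

If $h(a)=0$ for a balanced Bethe vector $a$, then $\psi_a\mu$ is blind by Proposition 1. Otherwise, Proposition 1 puts every balanced $\psi_a$ in the closed complex span of the kernel, so the kernel is universal. □

### 3.2 Failing Bandwidths on Cycles

*Proof of Theorem 1, part 2.* The balanced vector of a fixed branch is real-analytic in $\gamma$, by the implicit function theorem. By (1), it tends to $0$ as $\gamma\to\infty$, and $h(0)>0$. Each branch thus contributes at most countably many zeros, so $\Gamma(C_n)$ is countable.

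By (2), the top-degree part of $h$ is
$$-\frac{e_n(a)}{2\pi}\int_{\mathbb R}\frac{\sin^n\phi}{\phi^2}\,d\phi\quad(n\text{ even}),\qquad-\frac{e_{n-1}(a)}{n\pi}\int_{\mathbb R}\frac{\sin^n\phi}{\phi^3}\,d\phi\quad(n\text{ odd}).$$
The odd case uses one integration by parts. Both integrals are positive: in the second, the contributions of successive half-periods alternate and decrease.

For $n\ge4$, choose a vector with sum zero that has two negative coordinates, one zero coordinate if $n$ is odd, and all remaining coordinates positive. The top-degree part is negative on an open cone around this vector. Given any $\gamma_0$, estimate (1) then provides a branch on which $h<0$ at $\gamma_0$. On that branch $h>0$ for large $\gamma$, so $h$ vanishes at some $\gamma>\gamma_0$. □

For example, when $n=4$ we have $4h(s,-s,t,-t)=4-(s^2-1)(t^2-1)$. On the branch $\Theta(s)=4\pi$, $\Theta(t)=6\pi$, this vanishes at $\gamma\approx3.82$. The proof also shows that for $n\ge4$ the kernel is indefinite at *every* bandwidth, including those at which it is universal.

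*Proof of Theorem 1, part 3.* For $n=5$, checking sign vectors gives $16q=15+3e_2-e_4$. Hence
$$16h(a)=15-3e_2(a)-e_4(a).$$
The equation $3x^2-y^2=2$ has infinitely many positive integer solutions, generated from $(1,1)$ by $(x,y)\mapsto(2x+y,3x+2y)$. Fix $\kappa>0$, and put
$$\ell=\lfloor\kappa x^2\rfloor,\qquad k=(x+y,\ x,\ x-y,\ \ell,\ -\ell-3x).$$
Then $\Sigma k=0$ and $e_2(k_1,k_2,k_3)=2$. In particular, $\sum_{j\le3}1/k_j=O(x^{-3})$.

For large $x$, let $a$ be the balanced Bethe vector on the branch
$$\Theta(a_j)=\omega+2\pi k_j+5\pi\operatorname{sign}k_j.$$
Fix $\gamma$ and let $x\to\infty$. By (1), $\gamma a_j=2\pi k_j+O(1)$, so the equations become
$$\gamma a_j=2\pi k_j+\omega+10\arctan(1/a_j).$$
Summing them gives $\omega=O(x^{-2})$, and hence
$$a_j=\frac{2\pi k_j}\gamma+\frac5{\pi k_j}+O(x^{-2}).$$

Write $s_r=e_r(a_1,a_2,a_3)$ and $M=-a_4a_5$. It follows that
$$s_2\to\frac{8\pi^2}{\gamma^2}-\frac{30}\gamma,\qquad s_1s_3\sim-6\Big(\frac{2\pi}\gamma\Big)^4x^4,\qquad M\sim\Big(\frac{2\pi}\gamma\Big)^2\kappa^2x^4.$$
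Since $a_4+a_5=-s_1=O(x)$, we have $16h(a)=M(3+s_2)+s_1s_3+3s_1^2-3s_2+15$. Therefore
$$\frac{16\gamma^2h(a)}M\longrightarrow3(\gamma-5)^2+8\pi^2-75-\frac{24\pi^2}{\kappa^2}.$$

Because $8\pi^2>75$, any $\gamma_0\ne5$ is a simple zero of this limit for a suitable $\kappa$. For any small interval around $\gamma_0$ and all large $x$, the function $h(a)$ then has opposite signs at the endpoints. It vanishes in between. □

### 3.3 Failing Bandwidths on the Circle

We now let the number of bins grow. The main task is to keep the limiting measure from being zero, and the softened kernel will do this for us.

Put $b=\gamma/2$, $\vartheta(z)=z-b/z$, and $\zeta_j=(j-\frac12)\pi$ for $j\in\mathbb Z$. Let $z_j$ be the positive solution of $\vartheta(z)=\zeta_j$. Call $S\subset\mathbb Z$ *admissible* if it is obtained from $\{1,2,\dots\}$ by replacing finitely many elements with equally many nonpositive integers. Define
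$$\Pi_S(z)=\prod_{j\in S}\Big(1-\frac{z^2}{z_j^2}\Big),\qquad T_S(z)=\prod_{j\notin S}\Big(1-\frac{z_j^2}{z^2}\Big),$$
$$H_S(b)=\frac1{2\pi}\int_{\mathbb R}\frac{1-\Pi_S(z)}{z^2}\,dz.$$
The products converge because $z_j>\zeta_j$ for $j\ge1$ and $z_j<b/|\zeta_j|$ for $j\le0$.

**Lemma 2.** *Let $S$ be admissible. There is a real number $c_S\neq0$, continuous in $b$, such that*
$$\Pi_S(z)T_S(z)=c_S\cos\vartheta(z)\qquad(z\in\mathbb C\setminus\{0\}).\tag{7}$$
*The function $H_S$ is finite and continuous. If $H_S(b)=0$, then $2b\in\Gamma(\mathbb T)$.*

*Proof.* Take $n$ large and even. On bags supported on $\frac1n\mathbb Z/\mathbb Z$, the circle's kernel is the kernel of $C_n$ with bandwidth $\gamma/n$. We use Section 3.1 with this bandwidth. For each integer $j\le n/2$, define $\phi_j\in(0,\pi/2)$ by
$$n\phi_j-\frac bn\cot\phi_j=\zeta_j.$$
Then $\Theta(\cot\phi_j)=(n-2j+1)\pi$. The set $S_n=\{j\in S:j\le n/2\}$ has $n/2$ elements. So the numbers $\pm\cot\phi_j$ for $j\in S_n$ form a balanced Bethe vector $a^{(n)}$.

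For fixed $j$ we have $n\phi_j\to z_j$. Moreover,
$$n\phi_j>\zeta_j\quad(j\ge1),\qquad n\tan\phi_j<b/|\zeta_j|\quad(j\le0).\tag{8}$$

*The limit of $h$.* Substituting $\phi=z/n$ in (2) gives
$$\frac{h(a^{(n)})}n=\frac1{2\pi}\int_{\mathbb R}\frac{1-\Pi_n(z)}{z^2}\,dz,\qquad\Pi_n(z)=\prod_{j\in S_n}\Big(1-\frac{\sin^2(z/n)}{\sin^2\phi_j}\Big).$$
By (8), $\Pi_n\to\Pi_S$ locally uniformly on $\mathbb C$. To bound $\Pi_n$ on the real line, consider
$$f(t)=\tfrac12\big(e^{ibt/n}(1+it)^n+e^{-ibt/n}(1-it)^n\big).$$
This is an even entire function of exponential type with $f(0)=1$. Its two terms have different moduli off the real line. On the real line, it equals $(1+t^2)^{n/2}\cos(\Theta(t)/2)$. Its zeros are thus the simple zeros $\pm\cot\phi_j$, and Hadamard's factorization gives $f(t)=\prod_{j\le n/2}(1-t^2\tan^2\phi_j)$. Setting $t=\cot(z/n)$, we obtain a real constant $c_n$ with
$$\Pi_n(z)\prod_{j\notin S}\Big(1-\tan^2\phi_j\cot^2\frac zn\Big)=c_n\cos\Big(z-\frac bn\cot\frac zn\Big).$$

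By (8), the displayed product over $j\notin S$ tends to $T_S(z)$. It is also at least $\frac12$ for $Z\le z\le n\pi/2$, with $Z$ independent of $n$. Evaluating at a point where $\cos\vartheta\ne0$ shows that $c_n$ converges. This proves (7), from which $c_S$ is nonzero and continuous in $b$.

Since $\Pi_n$ is even and $n\pi$-periodic, it is now bounded on $\mathbb R$ uniformly in $n$. Dominated convergence gives
$$h(a^{(n)})/n\to H_S(b).$$
Equation (7) bounds $\Pi_S$ on $\mathbb R$ locally uniformly in $b$, so $H_S$ is continuous.

*A lower bound on $\lambda$.* We have $\lambda(a^{(n)})=\prod_{j\in S_n}(2\sin\phi_j)^4$. Evaluating $w^n+1$ at $w=1$ gives $\prod_{j=1}^{n/2}(2\sin(\zeta_j/n))^2=2$. By (8), it follows that $\prod_{j=1}^{n/2}(2\sin\phi_j)^4\ge4$. Replacing an index $j$ by $j'$ multiplies this product by a factor tending to $(z_{j'}/z_j)^4>0$. Hence $\liminf_n\lambda(a^{(n)})>0$.

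*The blind measure.* Let $F_P$ be the distribution function of $P$ on $[0,1)$. On the circle, $W(P,Q)=\min_c\|F_P-F_Q+c\|_{L^1}$ [Cabrelli and Molter, 1995]. Therefore
$$L(P,Q)=\int_{\mathbb R}e^{-\gamma\|F_P-F_Q+c\|_{L^1}}\,dc$$
is continuous on $\mathscr P(\mathbb T)^2$. On grid bags, the cycle's softened kernel equals $(\gamma/n)L$.

Let $\psi_n$ be $\psi_{a^{(n)}}$ scaled to have maximum modulus one. Let $\mu_n$ be the cycle's measure, and put $\Lambda_n=(\gamma/n)\psi_n\mu_n$. The total variation of $\Lambda_n$ is at most
$$\sum_{j=1}^n\binom nj\frac{(2\gamma/n)^j}{(j-1)!}\le e^{2\gamma}.$$
For every grid bag $Q$, Proposition 1 gives
$$\int L(P,Q)\,d\Lambda_n(P)=\lambda(a^{(n)})\psi_n(Q),$$
$$\int K_\gamma(P,Q)\,d\Lambda_n(P)=\gamma\lambda(a^{(n)})\frac{h(a^{(n)})}n\psi_n(Q).$$

Pass to a weak* limit $\Lambda$ along a subsequence. By equicontinuity, both left sides converge uniformly over $Q\in\mathscr P(\mathbb T)$. The first identity shows that $\lambda(a^{(n)})$ is bounded above. Together with the lower bound on $\lambda$, it also shows that $\Lambda\ne0$. Every bag is within $1/n$ of a grid bag. If $H_S(b)=0$, the second identity therefore shows that $\Lambda$ is blind. □

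*Proof of Theorem 1, part 1.* Given $0<b_1<b_2$, we find an admissible $S$ for which $H_S(b_1)$ and $H_S(b_2)$ have opposite signs.

*Choosing $S$.* Take an integer $r>2\pi^2/(b_2-b_1)$, and set
$$U=\{j:j\le-r-3\}\cup\{1,\dots,r\},\qquad g(b)=\sum_{j\in U}z_j^2.$$
Every $z_j$ increases with $b$. For $j\ge1$, the relation $z_j^2=b+\zeta_jz_j$ shows that $z_j^2$ has slope at least one. Thus $g(b_2)-g(b_1)>2\pi^2$, and there is an integer $N\equiv3\pmod8$ with
$$3b_1+g(b_1)<\frac{\pi^2N}4<3b_2+g(b_2).\tag{9}$$

For a large integer $t\equiv1\pmod4$, let
$$(k_1,k_2,k_3)=\Big(t,\ 2-t,\ \frac{t^2+N}2-t\Big).$$
Each $k_l$ is $1$ modulo $4$, their absolute values are distinct, and $e_2(k)=N$. Put $j_l=(|k_l|+1)/2$ and
$$S=\mathbb Z\setminus\big(U\cup\{j_1,j_2,j_3\}\big).$$
This set omits $r+3$ positive integers and contains $r+3$ nonpositive ones, so it is admissible.

Let $y_l=\operatorname{sign}(k_l)\,z_{j_l}$ and $x_l=1/y_l$. Then $\vartheta(y_l)=y_l-bx_l=\pi k_l/2$. In what follows, $b$ is fixed and $t\to\infty$, so $x\to0$. Expanding $e_2(y-bx)$ and using $e_1(x)e_1(y)=e_2(x)e_2(y)$ gives
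$$\frac{\pi^2N}4=e_2(y)\big(1-be_2(x)\big)+3b+b^2e_2(x).$$
Consequently,
$$e_2(y)\to\frac{\pi^2N}4-3b.\tag{10}$$

*Evaluating $H_S$.* Let $T(z)=\prod_{j\in U}(1-z_j^2/z^2)$. By (7),
$$\Pi_S(z)=\frac{c(b)\,z^6\cos\vartheta(z)}{T(z)\prod_{l=1}^3(1-x_l^2z^2)}.$$
Here $c(b)$ is real, nonzero, and continuous. It does not depend on $t$, because
$$\Pi_S(z)\prod_l(1-x_l^2z^2)=\prod_{j\notin U}(1-z^2/z_j^2)$$
does not.

Fix $\rho>\max_{j\in U}z_j$. The integrand defining $H_S$ is entire and is $O(|z|^{-2})$ in horizontal strips, so we may move the contour to $\operatorname{Im}z=2\rho$. Split the cosine into exponentials. The term $z^{-2}$ and the term containing $e^{i\vartheta}$ both integrate to zero, by closing the contour upward. Hence
$$H_S(b)=-\frac{c(b)}{4\pi}\int_{\operatorname{Im}z=2\rho}\frac{z^4e^{-i\vartheta(z)}}{T(z)\prod_l(1-x_l^2z^2)}\,dz.$$

Close this contour downward. We pick up the six poles $\pm y_l$ and an integral around $|z|=\rho$, which stays bounded as $t\to\infty$. Since $e^{-i\vartheta(\pm y_l)}=\mp i$, the residues at $y_l$ and $-y_l$ both equal $iB_l/2$, where
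$$B_l=\frac1{x_lT(1/x_l)\prod_{l'\ne l}(x_l^2-x_{l'}^2)}.$$
It follows that
$$H_S(b)=-\tfrac12c(b)(B_1+B_2+B_3)+O(1).$$

Let $\Delta=(x_1+x_2)(x_1+x_3)(x_2+x_3)$. Then $\Delta\sum_lB_l$ is the second divided difference, at $x_1,x_2,x_3$, of
$$s\longmapsto\frac{e_1(x)-s}{s\,T(1/s)}=\frac{e_1(x)}s-1+g(b)e_1(x)s-g(b)s^2+(e_1(x)-s)s^3V(s).$$
Here $V$ is analytic near $0$ and does not depend on $t$. The divided difference of $1/s$ is $1/e_3(x)$, and $e_1(x)/e_3(x)=e_2(y)$. Thus
$$\Delta\sum_lB_l=e_2(y)-g(b)+o(1).$$
Since $\Delta\to0$, equation (10) gives
$$\Delta\,H_S(b)\longrightarrow-\frac{c(b)}2\Big(\frac{\pi^2N}4-3b-g(b)\Big).$$

The numbers $|x_l|$ are distinct, so $\Delta$ is a continuous, nonvanishing function of $b$. So is $c(b)$. By (9), $H_S(b_1)$ and $H_S(b_2)$ have opposite signs for large $t$. Lemma 2 now gives a point of $\Gamma(\mathbb T)$ in $(2b_1,2b_2)$. □

### 3.4 Relationship to Prior Work

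**Universal Kernels on Distributions.** Christmann and Steinwart [2010] obtain universal kernels by embedding bags in a Hilbert space. Meunier *et al.* [2022] prove universality for sliced Wasserstein kernels, which include the EMD kernel on an interval. Bachoc *et al.* [2023] prove it for a kernel built from regularized transport potentials. All of these kernels are positive definite and universal at every bandwidth. Theorem 1 shows that joining the two ends of the interval destroys this guarantee.

**Definiteness of the EMD.** Naor and Schechtman [2007] show that the planar EMD is not of negative type. Gardner *et al.* [2018] and De Plaen *et al.* [2020] study the definiteness of transport kernels and propose positive-definite substitutes. These results concern finite kernel matrices and do not decide whether expansions are dense. Replacing a transport minimum by a soft minimum, as in $L_\gamma$, follows an idea of Cuturi [2012].

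**Bethe Ansatz.** Definition 2 is modeled on the totally asymmetric exclusion process [Gwa and Spohn, 1992; Schütz, 1997]. Summing over Bethe roots to resolve a kernel on a ring appears in [Povolotsky and Priezzhev, 2007], and the sum in (6) resembles the cylindric determinants of Gessel and Krattenthaler [1997]. Lemma 1 is a limit of Möbius inversion on a distributive lattice [Rota, 1964]. We know of no earlier connection between these methods and the EMD kernel.

**Resonance.** A classical analogue of Theorem 1 is the Dirichlet problem for the vibrating string, where uniqueness fails for a dense set of rectangles [Bourgin and Duffin, 1939].

## 4 Consequences for Learning

We first extend the failures beyond circular data.

**Corollary 1.**

1. *The set $\Gamma(\mathcal X)$ is unbounded for every grid $\mathcal X=\{1,\dots,M\}^k$ with the city-block distance, where $M,k\ge2$.*
2. *For every compact metric space $\mathcal Y$, the set $\Gamma(\mathbb T\times\mathcal Y)$ is dense when the product carries the sum of the two distances.*
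3. *On a five-point subset of Euclidean space, the kernel $e^{-\gamma W_2^2}$ fails to be universal for a dense set of $\gamma$. Here $W_2^2$ is the optimal transport cost for the squared Euclidean distance.*

*Proof.* Suppose that $C\subseteq\mathcal X$ is closed and that a continuous map $r:\mathcal X\to C$ satisfies $d(x,y)=d(x,r(x))+d(r(x),y)$ for all $y\in C$. For $P$ supported on $C$,
$$W(P,Q)=W(P,r_\#Q)+\int d(x,r(x))\,dQ(x).$$
A blind measure for $C$ is therefore blind for $\mathcal X$. For part 1, take a unit square and let $r$ clip each coordinate. For part 2, project onto one copy of $\mathbb T$.

For part 3, take the five cyclic shifts of $(1,1,0,0,0)/\sqrt2$. Their squared distances are exactly the distances in $C_5$. □

Does a failure of universality matter to a classifier? The next result shows that it does for the hinge, logistic, and squared losses.

**Corollary 2.** *Let $\gamma\in\Gamma(\mathcal X)$. There is a random bag $B$ with a label $Y\in\{\pm1\}$ determined by $B$ such that*
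$$\mathrm E\,\ell(Yf(B))\ge\ell(0)$$
*for every convex $\ell:\mathbb R\to\mathbb R$ and every expansion $f$. On $C_5$, for a dense set of $\gamma$, this holds even if a constant may be added to $f$.*

*Proof.* Take a real blind measure $\Lambda$ of total variation one. Draw $B$ from $|\Lambda|$, and let $Y=(d\Lambda/d|\Lambda|)(B)$. Then $\mathrm E[Yf(B)]=\int f\,d\Lambda=0$, and Jensen's inequality gives the first claim.

The Bethe vectors constructed for $C_5$ have five distinct nonzero coordinates. So $-a$ is not a permutation of $a$, and $\psi_a$ and $\overline{\psi_a}=\psi_{-a}$ are linearly independent. The real and imaginary parts of $\psi_a\mu$ thus span a two-dimensional space of blind measures. Some nonzero element has total mass zero, and it also annihilates constants. □

In contrast, the MMD kernel makes the hinge risk arbitrarily small on every noiseless problem, since its expansions are dense in $L^1$.

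One might hope to avoid the difficulty by perturbing $\gamma$. On cycles this restores universality, but it need not give a useful bound on the coefficients. Let $N_\gamma(\epsilon)\in[0,\infty]$ be the infimum of those $R$ such that every 1-Lipschitz $f:\mathscr P(\mathcal X)\to[-1,1]$ is uniformly within $\epsilon$ of an expansion with $\sum_i|\alpha_i|\le R$.

**Corollary 3.** *Let $\mathcal X$ be $\mathbb T$ or $C_5$, and let $\Phi:(0,1)\to(0,\infty)$ be any function. For all $\gamma$ in a dense $G_\delta$ set, $N_\gamma(\epsilon)>\Phi(\epsilon)$ for arbitrarily small $\epsilon$.*

*Proof.* Let $\Lambda$ be blind at $\gamma_0$, with total variation one. Choose a 1-Lipschitz $f$ with $|f|\le1$ and $\int f\,d\Lambda=2\eta>0$. Suppose that an expansion $f'$ at bandwidth $\gamma$ is within $\epsilon\le\eta$ of $f$. Then
$$\eta\le\int f'\,d\Lambda\le|\gamma-\gamma_0|\operatorname{diam}(\mathcal X)\sum_i|\alpha_i|.$$
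For each such $\epsilon$, we thus have $N_\gamma(\epsilon)>\Phi(\epsilon)$ in a neighborhood of $\gamma_0$. By Theorem 1, for each $k$ the set of $\gamma$ satisfying this inequality for some $\epsilon<1/k$ contains a dense open set. Baire's theorem completes the proof. □

## 5 Conclusion

In this paper, we have shown that the EMD kernel does not share the general universality of the MMD kernel, although the two distances induce the same topology. On circular histograms, an explicit polynomial in the Bethe roots decides universality. On the circle, every interval of bandwidths contains a failure, and each failure yields a noiseless problem on which no expansion lowers a convex margin loss.

Our counterexamples use arc-length, city-block, and squared Euclidean costs. We have not decided the case of the unsquared straight-line distance in $\mathbb R^k$ for $k\ge2$. We also do not claim that the labels in Corollary 2 are GMI concepts, so our results do not contradict the weaker conjecture of Doran *et al.* that the EMD kernel represents those concepts.
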